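\documentclass[article,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,cite,bm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\Cf}{C_{\text{fully}}^{(\ell)}}
\newcommand{\Hg}{H_{\mathrm{grp}}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title{On the Capacity of Fully Secure Distributed Computation: Which Functions of Independent Inputs Attain the One-Sided Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang and Tandon showed that multiplying a private matrix by a public one on $N$ servers, any $\ell$ of which may collude, has download capacity $(N-\ell)/N$. They asked for a converse when both factors are private, and for an extension to other tasks. We determine exactly when their rate survives full security. We consider an arbitrary function $f$ of $k$ independent inputs with finite alphabets. The inputs are encoded separately with independent keys, security is perfect, and a batch of instances is decoded with vanishing error. Schemes may be nonlinear and the upload is unlimited. For every $1\le\ell<N$, the capacity equals $(N-\ell)/N$ if and only if $(a)$ $f$ is, up to renaming its values, a sum $\alpha_1(x_1)+\dots+\alpha_k(x_k)$ in an abelian group, and $(b)$ a single-letter linear program, which gives the rate of homomorphic compression, has value equal to the entropy of the output. If $(a)$ fails, the capacity is $(N-\ell)/(N+\theta\ell)$, where $\theta$ lies between two positive constants that depend only on $f$ and the input distribution. For independent uniform matrices of any fixed shape, we show that the fully secure capacity tends to $(N-\ell)/N$ with the field size if and only if the inner dimension is one.
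\end{abstract}

\section{Introduction}
Data can be protected from untrusted servers by giving each server only a share of it. To obtain a function of the data, a user asks every server to process its shares and then combines the answers. The efficiency of this procedure is the number of desired bits per downloaded bit. Chang and Tandon \cite{CT} studied it for the product of two matrices, with $N$ servers of which any $\ell$ may collude. They proved that the capacity is $(N-\ell)/N$ when only one factor is private. For the fully secure problem, where both factors are private, they gave a scheme of lower rate. They left two problems open: to find a converse for the fully secure problem, and to treat other computations.

In cryptography, this model is known as homomorphic secret sharing \cite{Benaloh,BGILT}. Fosli, Ishai, Kolobov and Wootters \cite{FIKW} showed that the best rate of \emph{linear} schemes for polynomials of degree $d$ is $1-d\ell/N$, and the optimal linear schemes were characterized in \cite{BW}. Nonlinear schemes can exceed this rate, and the converse of \cite{FIKW} for general schemes is again $(N-\ell)/N$. An early sign that commutativity matters is the theorem of Frankel, Desmedt and Burmester \cite{FDB} that a non-abelian group has no perfect homomorphic sharing scheme, except for very special access structures. That theorem requires the answers to be shares in the original scheme, and it does not bound rates.

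In information theory, the scheme of \cite{CT} was improved through better polynomial codes \cite{GASP,BDT}, and cross-subspace alignment reached the rate $1-2\ell/N$ for products of full rank \cite{KES,JJ}. The work closest to ours is that of Jia and Jafar \cite{JJ}, who studied the product of an $m\times n$ and an $n\times p$ matrix over a large field. They showed that the capacity tends to $(1-2\ell/N)^+$ as $n/\min(m,p)\to\infty$. They also found that for $n=1$ it equals $(N-\ell)/N$, because discrete logarithms turn multiplication into addition. Their bounds separate the one-sided and fully secure problems only when $n>\min(m,p)$, which excludes square matrices. So protecting a second input is sometimes free and sometimes not, and to our knowledge no criterion was known.

\textit{Main Contributions:} We give such a criterion for every function of independent, separately encoded inputs with finite alphabets, under perfect security and vanishing error.
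\begin{itemize}
\item The capacity is $(N-\ell)/N$ if and only if the function is a sum in an abelian group, up to renaming, and a single-letter compression condition holds (Theorem \ref{thm:main}). The criterion does not involve $N$ or $\ell$. Whenever arbitrary schemes approach $(N-\ell)/N$, so do schemes in which the servers only add their shares.
\item For a function that is not such a sum, we find the order of the loss, uniformly in $N$ and $\ell$ (Theorem \ref{thm:gap}).
\item For uniform matrices of a fixed shape over a large field, the case $n=1$ of \cite{JJ} is the only one in which full security is free (Theorem \ref{thm:matrix}).
\end{itemize}

The achievable scheme combines known ideas: the linear coding of K\"orner and Marton \cite{KM}, abelian group codes \cite{KP,SP}, and embeddings of functions into groups \cite{KP,ZS}. The new part is the converse, which has to find a group inside a scheme with no algebraic structure. We use security to chain many executions of a scheme into one walk. Since the inputs are encoded separately, the walk can be rescheduled without changing its endpoints. We deduce that, in a nearly optimal scheme, the last answer depends essentially only on a sum of the inputs. The conclusion is similar in spirit to the reduction of streaming algorithms to linear sketches \cite{LNW}.

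Section \ref{sec:model} defines the model. Section \ref{sec:main} proves the characterization. Section \ref{sec:price} bounds the loss for non-additive functions and for matrix multiplication, and Section \ref{sec:conc} concludes.

\section{System Model and Problem Formulation}\label{sec:model}
Let $X_1,\dots,X_k$ be independent random variables on disjoint finite alphabets $\cX_1,\dots,\cX_k$, in which every letter has positive probability. Write $X=(X_1,\dots,X_k)$. The user wants $F=f(X)$, and we assume $H(F)>0$. A batch consists of $S$ i.i.d.\ instances. Bold symbols denote sequences of length $S$, on which functions act coordinatewise. Logarithms are binary.

Fix $1\le\ell<N$. Encoder $j$ maps $\bm X_j$ and a private key to finite-valued shares $\tX_{j,1},\dots,\tX_{j,N}$. The keys are independent of each other and of the inputs. Server $i$ returns an answer $Z_i$, which is a function of $\tX_{1,i},\dots,\tX_{k,i}$. For a set $\cL$ of servers, $\tX_\cL$ denotes all their shares and $Z_\cL$ their answers. The security constraint is
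\begin{align}
I(\bm X;\tX_\cL)=0\qquad\text{for all }\cL\subseteq[1:N],\ |\cL|=\ell.\label{eq:sec}
\end{align}
The user estimates $\bm F$ from $Z=(Z_1,\dots,Z_N)$. The rate of the scheme is
\begin{align}
R=\frac{S\,H(F)}{\sum_{i=1}^N H(Z_i)}.
\end{align}
The capacity $\Cf$ is the supremum of the limiting rates of sequences of schemes whose error probability tends to zero. It is positive, since the user can download the inputs. We define the \emph{price} $\theta$ of full security by
\begin{align}
\Cf=\frac{N-\ell}{N+\theta\ell}.\label{eq:theta}
\end{align}

Independent keys are used in the schemes of \cite{CT} and required in the model of \cite{JJ}. Some separation of the encoders is necessary, because a joint encoder could compute $\bm F$ and share it. Our converses apply in particular to schemes with zero error or with $S=1$. Our achievable schemes use long batches and vanishing error.

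The characterization uses two notions.

\noindent $(a)$ \textit{Additive functions:} We call $f$ \emph{additive} if there are maps $\alpha_j$ from $\cX_j$ to an abelian group such that
\begin{align}
f(x)=f(y)\iff \sum_j\alpha_j(x_j)=\sum_j\alpha_j(y_j).\label{eq:add}
\end{align}
There is a universal choice. Let $\Gamma$ be the abelian group with one generator $[a]$ for each letter $a\in\cX_1\cup\dots\cup\cX_k$, and with the relations
\begin{align}
\sum_j[x_j]=\sum_j[y_j]\qquad\text{whenever }f(x)=f(y).\label{eq:rel}
\end{align}
Put $G=\sum_j[X_j]$, which is a function of $F$. Maps satisfying (\ref{eq:add}) factor through $\Gamma$, so $f$ is additive if and only if $H(F|G)=0$.

\noindent $(b)$ \textit{The group coding rate:} Let $\cS$ be the finite family of subgroups of $\Gamma$ generated by sets of differences of values of $G$. For $\Psi\in\cS$ and a prime power $\mu$, let $\Psi^{(\mu)}$ be the subgroup of $\ZZ_\mu$ generated by all $\chi(\Psi)$ with $\chi\in\Hom(\Gamma,\ZZ_\mu)$. Define
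\begin{align}
\Hg=\inf\Big\{\sum_\mu w_\mu\log\mu\ :\ \sum_\mu w_\mu\log|\Psi^{(\mu)}|\ge H(G\,|\,G+\Psi)\ \text{ for all }\Psi\in\cS\Big\},\label{eq:lp}
\end{align}
where $G+\Psi$ is the coset of $G$, and the weights $w_\mu\ge0$ are finitely supported. Expressions of this form describe the performance of abelian group codes \cite{SP}. The constraint for the largest member of $\cS$ gives $\Hg\ge H(G)$.

\section{Fully Secure Computation at the One-Sided Rate}\label{sec:main}
\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, for every $1\le\ell<N$,
\begin{align}
\Cf=\frac{N-\ell}{N}\iff f\text{ is additive and }\Hg=H(F).
\end{align}
In all other cases $\Cf<(N-\ell)/N$.
\end{theorem}

Two examples illustrate the conditions.

\begin{example}
For the product of two bits, $f(0,0)=f(0,1)=f(1,0)$. The relations (\ref{eq:rel}) then make $G$ constant, so $f$ is not additive. The same holds for uniform matrices of any shape over any fixed field. For multiplication in a group, the identities $f(a,1)=f(1,a)$ and $f(b,1)=f(1,b)$ give $G$ the same value at $(a,b)$ and $(b,a)$. Hence no non-abelian group attains $(N-\ell)/N$.
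\end{example}

\begin{example}
Suppose (\ref{eq:add}) holds in $\ZZ_p^d$ for a prime $p$. Then $\Psi^{(p)}=\ZZ_p$ for all nonzero $\Psi\in\cS$, so $\Hg=H(F)$ for every input distribution. Sums in $\ZZ^d$ are covered by taking $p$ large. In contrast, let $F=X_1+X_2$ on $\ZZ_4$. Then $\Gamma\cong\ZZ_4\oplus\ZZ^2$ and $\cS=\{0,2\ZZ_4,\ZZ_4\}$, and
\begin{align*}
\Hg=\max\{H(F),\,2H(F\,|\,F\bmod2)\}.
\end{align*}
The capacity is therefore $(N-\ell)/N$ exactly when the parity of $F$ carries at least half of its entropy.
\end{example}

\noindent\textit{Proof of Theorem \ref{thm:main}}

We give the scheme first. The converse has one part for each of the two conditions.

\subsection{Achievable Scheme}\label{sec:ach}
Let $f$ be additive, let $w$ be feasible in (\ref{eq:lp}), and let $\eta>0$. Put $\mathbb A=\bigoplus_{\mu:w_\mu>0}\ZZ_\mu^{n_\mu}$ with $n_\mu=(1+\eta)w_\mu S+O(1)$. Choose a random homomorphism $\Phi:\Gamma^S\to\mathbb A$. Each of its coordinates has the form $\bm g\mapsto\sum_s\chi_s(g_s)$, with independent uniform $\chi_s\in\Hom(\Gamma,\ZZ_\mu)$.

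Let $\bm g\neq\bm g'$ be typical sequences of $G$, and let $\Psi\in\cS$ be generated by the entries of $\bm g-\bm g'$. Each $\ZZ_\mu$-coordinate of $\Phi(\bm g-\bm g')$ is uniform on $\Psi^{(\mu)}$. Hence
\begin{align}
\Pr[\Phi(\bm g)=\Phi(\bm g')]\le2^{-(1+\eta)SH(G|G+\Psi)+O(1)}.
\end{align}
At most $2^{SH(G|G+\Psi)+o(S)}$ typical sequences are congruent to $\bm g$ modulo $\Psi$. Also $H(G|G+\Psi)>0$ for nonzero $\Psi\in\cS$. By the union bound, there is a fixed $\Phi$ for which $\Phi(\bm G)$ determines $\bm G$, and hence $\bm F$, with vanishing error.

Encoder $j$ computes $\Phi([\bm X_j])$ and shares it with the ramp scheme used in \cite{CT}, taken over a ring. Fix $d$ with $2^d>N$ and choose each $n_\mu$ divisible by $(N-\ell)d$. Identify $\ZZ_\mu^d$ with the Galois ring of degree $d$ over $\ZZ_\mu$. This ring contains units $z_1,\dots,z_N$ whose differences are units. For each block $a_1,\dots,a_{N-\ell}$ of ring elements, server $i$ receives
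\begin{align}
\sum_{r=1}^{N-\ell}a_rz_i^{r-1}+\sum_{r=1}^{\ell}\kappa_rz_i^{N-\ell+r-1},
\end{align}
with fresh uniform keys $\kappa_r$. The relevant Vandermonde matrices are invertible, so any $\ell$ shares are uniform and all $N$ determine the block. Each server returns the sum of its $k$ shares. The user recovers $\sum_j\Phi([\bm X_j])=\Phi(\bm G)$ from $\frac{N}{N-\ell}\log|\mathbb A|$ bits. Thus
\begin{align}
\Cf\ge\frac{N-\ell}{N}\cdot\frac{H(F)}{\Hg}.\label{eq:ach}
\end{align}

\subsection{Converse: The Function Must Be Additive}\label{sec:conv1}
For a set $\cL$ of $\ell$ servers, define its \emph{excess} as
\begin{align}
e_\cL=\sum_{i\notin\cL}H(Z_i)-SH(F)+H(\bm F|Z).\label{eq:excess}
\end{align}
Since $Z_\cL$ is independent of $\bm F$,
\begin{align}
0\le H(Z|Z_\cL,\bm F)=H(Z|Z_\cL)-SH(F)+H(\bm F|Z)\le e_\cL.\label{eq:noise}
\end{align}
Let $\bar e$ be the average of $e_\cL$ over $\cL$. Call a sequence of schemes \emph{optimal} if its error tends to zero and its rate tends to $\Cf$. Along such a sequence, Fano's inequality gives $H(\bm F|Z)/S\to0$, and so
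\begin{align}
\frac{\bar e}{S}\to\frac{\ell}{N}\,\theta H(F).\label{eq:ebar}
\end{align}
In particular $\theta\ge0$, which is the bound of \cite{CT}. Our first lemma reduces lower bounds on $\theta$ to statements about two sets of servers, which may overlap.

\begin{lemma}\label{lem:avg}
Let $J$ be a finite random variable jointly distributed with $X$, with $(\bm X,\bm J)$ i.i.d.\ and independent of the keys. Suppose that for every scheme and all sets $\cL_0,\cL_1$ of size $\ell$,
\begin{align}
H(Z_{\cL_1}|\tX_{\cL_0},\bm J)\le\beta_0e_{\cL_0}+\beta_1e_{\cL_1}+\gamma S,
\end{align}
where $\beta_0,\beta_1,\gamma\ge0$. Then $H(F|J)\le(\beta_0+\beta_1)\,\theta H(F)+\gamma N/\ell$.
\end{lemma}
\begin{proof}
Let $r=\min(\ell,N-\ell)$. Choose $(\cL_0,\cL_1)$ uniformly subject to $|\cL_1\setminus\cL_0|=r$, so that each set is uniform. Then
\begin{align*}
SH(F|J)-H(\bm F|Z)&\stackrel{(a)}{\le}\mathbb E\,H(Z|\tX_{\cL_0},\bm J)\stackrel{(b)}{\le}\frac{N-\ell}{r}\,\mathbb E\,H(Z_{\cL_1}|\tX_{\cL_0},\bm J)\le\frac N\ell\big((\beta_0+\beta_1)\bar e+\gamma S\big).
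\end{align*}
Here $(a)$ holds because $\tX_{\cL_0}$ is independent of $(\bm X,\bm J)$, and $(b)$ is Han's inequality \cite[Ch.~17]{CoverThomas} for the answers outside $\cL_0$. Now apply (\ref{eq:ebar}).
\end{proof}

The next lemma is a quantitative form of the G\'acs--K\"orner theorem \cite{GK}. Inequalities of this type appear in \cite{MM}, and we include a proof of the version we need. Let $P_1,\dots,P_r$ be functions of a finite random variable $\Omega$. Join two points of the support of $\Omega$ if some $P_i$ takes the same value on them. The \emph{common part} $P_0$ is the connected component containing $\Omega$. It is a function of each $P_i$.

\begin{lemma}\label{lem:meet}
There is a constant $K$ such that, for every $S$ and all finite random variables $Y,W$ with $W$ independent of the i.i.d.\ sequence $\bm\Omega$,
\begin{align}
H(Y|W,\bm P_0)\le K\sum_{i=1}^rH(Y|W,\bm P_i).
\end{align}
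\end{lemma}
\begin{proof}
Let $\lambda$ be the law of $\Omega$. For a law $\nu$ on its support, let $D_i(\nu)=D(\nu_{\Omega|P_i}\|\lambda_{\Omega|P_i}\,|\,\nu_{P_i})$, measured in nats. We first show that
\begin{align}
D_0(\nu)\le K'\sum_{i=1}^rD_i(\nu)\label{eq:single}
\end{align}
with $K'$ independent of $\nu$. Consider a finite probability space whose atoms have mass at least $\lambda_{\min}$. Any $\varphi\ge0$ with $\mathbb E\varphi^2=1$ satisfies
\begin{align*}
\Var\varphi\le-2\ln\mathbb E\varphi\le\mathbb E[\varphi^2\ln\varphi^2]\le\Var(\varphi^2)\le\frac{4}{\lambda_{\min}}\Var\varphi.
\end{align*}
Apply this, after rescaling, to $\varphi=\sqrt{\nu/\lambda}$ on each fiber of $P_i$. It shows that $D_i(\nu)$ is within constant factors of $\mathbb E_\lambda\Var_\lambda(\varphi|P_i)$. The nonnegative quadratic forms $\mathbb E\Var(\varphi|P_0)$ and $\sum_{i\ge1}\mathbb E\Var(\varphi|P_i)$ have the same kernel, namely the functions of $P_0$. The first is therefore at most a constant times the second, which gives (\ref{eq:single}).

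Inequality (\ref{eq:single}) extends to laws $\nu$ on sequences, with reference law $\lambda^S$ and the same $K'$. To see this, expand $D_0$ by the chain rule, and apply (\ref{eq:single}) to the law of $\Omega_s$ given $(\Omega_{<s},\bm P_0)$. The $i$th resulting term is a divergence conditioned on $(\Omega_{<s},\bm P_0,P_{i,s})$. By convexity, it can only increase if we condition on $(\Omega_{<s},\bm P_i)$ instead. These larger terms sum over $s$ to $D_i$.

Finally, let $\nu$ be the law of $\bm\Omega$ given $(W,Y)$, and average. The average of $D_i$ is $I(\bm\Omega;W,Y|\bm P_i)=I(\bm\Omega;Y|W,\bm P_i)$. Hence $I(\bm\Omega;Y|W,\bm P_0)\le K'\sum_iH(Y|W,\bm P_i)$. Adding $H(Y|W,\bm\Omega)\le H(Y|W,\bm P_1)$ proves the lemma.
\end{proof}

We next identify the common part that will arise. Join the letters $x_j$ and $y_j$ whenever $f(x)=f(y)$, and call the connected components of $\cX_j$ \emph{classes}. Sending each letter to its class defines a homomorphism from $\Gamma$ to the free abelian group on the classes. In particular, $G$ determines the class of every $X_j$.

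An \emph{array} has $k$ rows, and the entries of row $j$ lie in $\cX_j$. A \emph{move} selects one entry in each row, not necessarily in the same column, and replaces the selected tuple $x$ by any $y$ with $f(y)=f(x)$.

\begin{lemma}\label{lem:moves}
Suppose two arrays of the same size have the same class in each entry, and their entries have the same sum in $\Gamma$. Then they become connected by moves after a suitable common block of columns is appended to both.
\end{lemma}
\begin{proof}
In the free abelian group on the letters, the sum of the first array minus the sum of the second equals $\sum_r\sum_j([x^r_j]-[y^r_j])$, for some tuples with $f(x^r)=f(y^r)$. Append the columns $x^r$, and also one column for every tuple in $\cX_1\times\dots\times\cX_k$. In the first array, replace each column $x^r$ by $y^r$. The two arrays now have the same multiset of letters in each row and the same class in each entry. It remains to permute entries within a row and a class.

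Suppose $f(x)=f(y)$, and two entries of row $j$ hold $x_j$ and $y_j$. Every row contains all of its letters, so we can select $x_i$ in each row $i\ne j$. Apply $x\to y$ using the first entry, and then $y\to x$ using the second. This exchanges the two entries and restores the other rows. Regard the entries of row $j$ as tokens that carry their letters. Within a class of at least two letters, the exchangeable pairs of tokens form a connected graph. These exchanges therefore generate all permutations of the tokens of that class.
\end{proof}

\textit{Trees of shares:} Fix a scheme and two sets $\cL_0,\cL_1$ of size $\ell$, called sides $0$ and $1$. Let $Q_j(u,v|\bm x)$ be the joint law of the shares that encoder $j$ sends to the two sides on input $\bm x$. By (\ref{eq:sec}), its marginals $Q_j^0$ and $Q_j^1$ do not depend on $\bm x$.

For each $j$, take a finite tree whose vertices alternate between the sides. Give each edge a random label distributed as $\bm X_j$. Draw a state at one vertex from the marginal of its side, independently of the labels. Generate the other states outwards, using the conditional laws of $Q_j$ given the label of each edge. The $k$ trees are independent.

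Given the labels, every state has law $Q_j^0$ or $Q_j^1$, and the ends of an edge labeled $\bm x$ have law $Q_j(\cdot,\cdot|\bm x)$. The joint law of all states is the product of the edge laws, divided by each vertex marginal raised to the degree minus one. It therefore does not depend on the starting vertex.

A \emph{position} is a choice of one vertex in each tree, all on the same side $\sigma$. Its \emph{answer} is the value of $Z_{\cL_\sigma}$ computed from those $k$ states. In a \emph{step}, we cross one edge in every tree. Let $\bm x$ be the tuple of labels crossed, and let $Y,Y'$ be the answers before and after the step. Then $(Y,Y',\bm x)$ has the law of $(Z_{\cL_\sigma},Z_{\cL_{1-\sigma}},\bm X)$. By (\ref{eq:noise}),
\begin{align}
H(Y'|Y,f(\bm x))\le e_{\cL_\sigma}\le\delta,\qquad\text{where }\delta=e_{\cL_0}+e_{\cL_1}.\label{eq:step}
\end{align}

A \emph{walk of order $h$} consists of a path of $2h-1$ edges in each tree. The paths start on the same side, and all their labels are independent. The labels $\bm x_j^1,\dots,\bm x_j^h$ on the odd-numbered edges are \emph{hidden}, and the others are \emph{open}. The following lemma is the main step of the converse.

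\begin{lemma}\label{lem:sum}
Let $Y,Y'$ be the answers at the two ends of a walk of order $h$, in either order. Let $\bm V$ consist of the open labels, the classes of the hidden labels, and the sum $\sum_{j,t}[\bm x_j^t]\in\Gamma^S$. Then
\begin{align}
H(Y'|Y,\bm V)\le K_h\,\delta,
\end{align}
where $K_h$ depends only on $h$, $f$ and the input distribution.
\end{lemma}
\begin{proof}
A reversed walk is again a walk, so we may assume that $Y$ is at the start. Choose $h_0$ so that $h_0$ appended columns suffice in Lemma \ref{lem:moves} for all pairs of arrays with $h$ columns. Extend the walk to order $h'=h+h_0$, and let $Y''$ be the new final answer. In one coordinate, let $\Omega_1$ be the original labels, $\Omega_2$ the added labels, and $\Omega=(\Omega_1,\Omega_2)$. Note that $Y$ is independent of $\bm\Omega$.

For $t=(t_1,\dots,t_k)\in[1:h']^k$, let $P_t$ consist of $f(x_1^{t_1},\dots,x_k^{t_k})$ and all labels other than these $k$. We reschedule the walk so that these $k$ edges are crossed in the same step. In tree $j$, advance to the start of hidden edge $t_j$, and wait there until $2h'-2$ steps have elapsed. Then cross the edge, advance to the end of the path, and wait until $4h'-3$ steps have elapsed in total. To wait, go back and forth along a new pendant edge with an independent label. This is possible because all waiting times are even.

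The initial and final positions have not changed. Summing (\ref{eq:step}) over the steps gives
\begin{align}
H(Y''|Y,\bm P_t)\le(4h'-3)\delta.
\end{align}
The pendant labels are omitted from the conditioning because they are independent of $(Y,Y'',\bm\Omega)$.

Let $O$ be the common part of the $P_t$. It consists of the open labels and the component of the hidden array under moves. Lemma \ref{lem:meet} bounds $H(Y''|Y,\bm O)$ by a constant times $\delta$. Walking back from $Y''$ to $Y'$, and separately walking forward from $Y$ to $Y'$, we obtain
\begin{align}
H(Y'|Y,\bm O,\bm\Omega_2)\le H(Y''|Y,\bm O)+2h_0\delta,\qquad H(Y'|Y,\bm\Omega_1)\le(2h-1)\delta.
\end{align}
By Lemma \ref{lem:moves}, any two values of $\Omega_1$ with the same $V$ give the same $O$ for some value of $\Omega_2$. Hence the common part of $(O,\Omega_2)$ and $\Omega_1$ is a function of $V$. A second application of Lemma \ref{lem:meet} completes the proof.
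\end{proof}

For $h=1$, Lemma \ref{lem:sum} states that $H(Z_{\cL_1}|Z_{\cL_0},\bm G)\le K_1\delta$. Lemma \ref{lem:avg} with $J=G$ gives
\begin{align}
\theta\ge\frac{H(F|G)}{2K_1H(F)}.\label{eq:gap}
\end{align}
Therefore $\theta=0$ implies that $f$ is additive.

\subsection{Converse: The Group Coding Rate Must Equal the Entropy}\label{sec:conv2}
Assume $\theta=0$. We show that $\Hg\le H(F)$. The plan is to extract from the answers a rank function on integer matrices, and then to read the weights $w_\mu$ from it.

Fix an optimal sequence of schemes. We write $o(S)$ for a quantity whose ratio to $S$ tends to zero along this sequence. By (\ref{eq:noise}) and (\ref{eq:ebar}), every $e_\cL$ is $o(S)$. Fix $\cL_0$ and a server $i\notin\cL_0$, and form $\cL_1$ by replacing one member of $\cL_0$ with $i$.

Choose a representative of each class, and write $\bar a$ for the representative of the class of $a$. Let $\Lambda\le\Gamma$ be generated by the elements $[a]-[\bar a]$. The formula $\pi[a]=[a]-[\bar a]$ defines a homomorphism $\pi:\Gamma\to\Lambda$ that fixes $\Lambda$ pointwise.

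Root the trees at a position on side $0$, and attach \emph{branches} with independent labels. A branch consists of one path in each tree. Read from the root, a \emph{right} branch of order $h$ has $2h-1$ edges, which alternate hidden, open, \dots, hidden. A \emph{left} branch of order $h$ has $2h$ edges, which alternate open, hidden, \dots, hidden. For a branch $b$, let $Y_b$ be its final answer, and let
\begin{align}
\bm T_b=\sum_{j,t}\pi[\bm x_j^t]\in\Lambda^S
\end{align}
be the sum over its hidden labels.

Let $W$ consist of the root states, all open labels, and the classes of all hidden labels. We write $H_W$ and $I_W$ for quantities conditioned on $W$. Given $W$, the branches are independent, and attaching further branches does not change these quantities. We use three facts.

\noindent(F1) \textit{For a right branch $b$, $H_W(Y_b)\le H(Z_i)$ and $H_W(Y_b|\bm T_b)=o(S)$.} The first bound holds because the shares of $\cL_0\cap\cL_1$ never change along an edge. The second follows from Lemma \ref{lem:sum}.

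\noindent(F2) \textit{For a left branch $a$ and a right branch $b$, both $H_W(Y_a|Y_b,\bm T_a+\bm T_b)$ and $H_W(Y_b|Y_a,\bm T_a+\bm T_b)$ are $o(S)$.} Indeed, the two branches together form a walk.

\noindent(F3) \textit{Let $b$ have order $h$, and let $\bm U\in\Lambda^S$ be i.i.d.\ with a fixed, finitely supported law. Suppose $(\bm U,E)$ is independent of the hidden labels of $b$ given $W$. Then $I_W(\bm U\pm\bm T_b\,;\bm U,E)\le\eta_hS$, where $\eta_h\to0$ as $h\to\infty$ and $\eta_h$ does not depend on the scheme.}

To prove (F3), let $c$ denote the classes of $b$ in one coordinate. The mutual information is at most $S\,I(U;U\pm T_b|c)$, with $U$ independent of the labels of $b$. (In all our uses $\bm U$ is independent of these labels, including their classes, and we take this as part of the hypothesis.) Fix $a\neq\bar a$, and reveal all entries except for the choice between $a$ and $\bar a$. Then $T_b$ is a constant plus a binomial multiple of $[a]-[\bar a]$, and the number of trials tends to infinity in probability. So a shift by $[a]-[\bar a]$ changes the law of $T_b$ given $c$ by a vanishing amount in average total variation. By the triangle inequality, the same is true for any fixed element of $\Lambda$. Since $U$ has a fixed finite support, $I(U;U\pm T_b|c)\to0$.

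We also use the following elementary inequality and its conditional form:
\begin{align}
H(Y)\le H(Y|U)+H(Y|U')+I(U;U').\label{eq:basic}
\end{align}

\begin{lemma}\label{lem:triple}
Let $1,2,3$ be distinct right branches of fixed orders.
\begin{itemize}
\item[(i)] $H_W(Y_1|Y_2,\bm T_1-\bm T_2)=o(S)$.
\item[(ii)] Each of $Y_1,Y_2,Y_3$ has entropy $o(S)$ given the other two, $W$, and $\bm E=\bm T_3-\bm T_1-\bm T_2$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\eta>0$ and attach a left branch $0$ of large order. Put $\bm\Delta=\bm T_0+\bm T_2$ for (i), and $\bm\Delta=\bm T_0+\bm T_1+\bm T_2$ for (ii). By (F3), we may assume that the mutual information between $\bm\Delta$ and the three right branches, given $W$, is at most $\eta S$.

For (i), condition on $\bm\Delta$ and $\bm T_1-\bm T_2$. By (F2), $Y_2$ determines $Y_0$, and $Y_0$ determines $Y_1$, up to entropy $o(S)$. Removing $\bm\Delta$ from the conditioning costs at most $\eta S$.

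For (ii), the independence of the branches gives $I_W(\bm T_1,Y_1;\bm T_2,Y_2|\bm\Delta)\le\eta S$. By (F2), $Y_0$ is determined up to $o(S)$ by $(Y_1,\bm T_2,\bm\Delta)$, and also by $(Y_2,\bm T_1,\bm\Delta)$. Hence (\ref{eq:basic}) yields
\begin{align*}
H_W(Y_0|Y_1,Y_2,\bm\Delta)\le I_W(\bm T_1;\bm T_2|Y_1,Y_2,\bm\Delta)+o(S)\le\eta S+o(S).
\end{align*}
Using this bound and (F2) again,
\begin{align*}
H_W(Y_1|Y_0,Y_2,\bm\Delta)&\le H_W(Y_1|Y_0,\bm T_2,\bm\Delta)+I_W(Y_0,Y_1;\bm T_2|Y_2,\bm\Delta)\\
&\le o(S)+I_W(Y_1;\bm T_2|Y_2,\bm\Delta)+H_W(Y_0|Y_1,Y_2,\bm\Delta)\le2\eta S+o(S).
\end{align*}
The same holds with $1$ and $2$ exchanged. Since $\bm\Delta+\bm E=\bm T_0+\bm T_3$, (F2) allows us to replace $Y_0$ by $Y_3$ in these bounds once we condition on $\bm E$. We then remove $\bm\Delta$ at cost $\eta S$.

In both parts, the final quantities do not involve branch $0$, so we may let $\eta\to0$.
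\end{proof}

We now measure how much of a group-valued variable the answers retain. In what follows, a \emph{tuple} is a finitely supported random vector $U=(U_1,\dots,U_t)\in\Lambda^t$. Draw $\bm U$ independently of the trees, take $t$ right branches of order $h$, and put $\bm M_b=\bm U_b-\bm T_b$. This masking is modeled on self-correction \cite{BLR}. Define
\begin{align}
\rho_i(U)=\lim_{h}\ \lim_{\text{schemes}}\ \frac1S\,H_W(Y_1,\dots,Y_t|\bm M_1,\dots,\bm M_t),\qquad\rho=\sum_{i\notin\cL_0}\rho_i.
\end{align}
Both limits are taken along fixed nonprincipal ultrafilters. They exist because the sequences are bounded, by (F1).

\begin{lemma}\label{lem:rho}
The function $\rho$ has the following properties.
\begin{itemize}
\item[(i)] $\rho(0)=0$ and $\rho(U,U')\le\rho(U)+\rho(U')$. For a single element, $\rho(U_1)\le H(F)$.
\item[(ii)] $\rho(\mathsf AU)\le\rho(U)$ for every integer matrix $\mathsf A$.
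\item[(iii)] If $U'$ is independent of $(U,U'')$, then $\rho(U,U''+U')\ge\rho(U)+\rho(U')$.
\item[(iv)] If $\Psi\in\cS$ and $\Psi\le\Lambda$, then some $\Psi$-valued $U$ has $\rho(U)\ge H(G|G+\Psi)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from (F1), subadditivity of entropy, and $\sum_{i\notin\cL_0}H(Z_i)\le SH(F)+e_{\cL_0}$.

For (ii), note that by (F3), conditioning on the masks of additional branches has no effect in the limit. Therefore deleting entries cannot increase $\rho$. Appending a zero cannot increase it, by (i). If $U_3=U_1+U_2$, then $\bm M_1+\bm M_2-\bm M_3=\bm T_3-\bm T_1-\bm T_2$. So Lemma \ref{lem:triple}(ii) shows that appending a sum or a difference of two entries cannot increase $\rho$. These operations, together with reordering, produce $\mathsf AU$ from $U$.

For (iii), apply the chain rule, starting with the branches of $U$. By (F3), the first term gives $\rho(U)$. In the second term, condition also on $\bm U''$. The remaining masks are then equivalent to masks of $\bm U'$. Given $W$, these masks and their branches are independent of everything else in the conditioning. Hence the second term gives at least $\rho(U')$.

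For (iv), write $\bar G=G+\Psi$, choose a representative $g(\bar G)$ of each coset, and put $U=G-g(\bar G)$. Let branch $1$ be a right branch of order one, with labels $\bm X$. It is an actual execution of the scheme, with root states $\tX_{\cL_0}$. Since $\Psi\le\Lambda$, the coset $\bar G$ determines both the classes of $X$ and $T_1-U=\pi g(\bar G)$. Let branch $2$ have order $h$, and put $\bm M=\bm U-\bm T_2$. Then $(\bm M,\bar{\bm G})$ determines $\bm T_1-\bm T_2$. By (F3) and Lemma \ref{lem:triple}(i),
\begin{align*}
H(Z_i|\tX_{\cL_0},\bar{\bm G})=H_W(Y_1|\bar{\bm G})\le H_W(Y_1|\bar{\bm G},\bm M)+\eta_hS\le H_W(Y_2|\bm M)+\eta_hS+o(S).
\end{align*}
Dropping the classes of branch $1$ from $W$ can only increase the last entropy, and it turns that entropy into the one defining $\rho_i(U)$. Finally, security and decodability give
\begin{align*}
SH(G|\bar G)\le\sum_{i\notin\cL_0}H(Z_i|\tX_{\cL_0},\bar{\bm G})+o(S).
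\end{align*}
Taking limits proves (iv).
\end{proof}

For an integer matrix $\mathsf A$, put $\rk\mathsf A=\sup_U\rho(\mathsf AU)$. By Lemma \ref{lem:rho}(i)--(iii), $\rk$ is finite, vanishes on zero matrices, and satisfies
\begin{align}
\rk(\mathsf{BAC})\le\rk\mathsf A,\qquad\rk\begin{bmatrix}\mathsf A&0\\0&\mathsf B\end{bmatrix}=\rk\mathsf A+\rk\mathsf B\le\rk\begin{bmatrix}\mathsf A&0\\\mathsf C&\mathsf B\end{bmatrix}.\label{eq:syl}
\end{align}
Up to normalization, these are the axioms of a Sylvester rank function. Such functions on $\ZZ$ have been classified \cite{JL}, and we give the short argument.

Write $r(n)$ for the value of $\rk$ on the $1\times1$ matrix $(n)$. For $n\geq1$ let $\phi(n)=r(1)-r(n)$, so that $0\le\phi(n)\le r(1)\le H(F)$. For coprime $n,n'$, the matrix $\mathrm{diag}(n,n')$ has Smith form $\mathrm{diag}(1,nn')$. Hence $\phi(nn')=\phi(n)+\phi(n')$. For a prime $p$ and $a\ge1$, the matrix $\left[\begin{smallmatrix}p^a&0\\p^{a-1}&p^a\end{smallmatrix}\right]$ has Smith form $\mathrm{diag}(p^{a-1},p^{a+1})$. By (\ref{eq:syl}), the bounded nondecreasing sequence $\phi(p^a)$ is therefore concave. Define $w_{p^a}\ge0$ by
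\begin{align}
w_{p^a}\log p=2\phi(p^a)-\phi(p^{a-1})-\phi(p^{a+1}).
\end{align}
Summation gives $\phi(n)=\sum_\mu w_\mu\log\gcd(n,\mu)$. Letting $n$ run through the factorials shows that $w_\infty=r(1)-\sum_\mu w_\mu\log\mu$ is nonnegative. For every matrix $\mathsf A$ with $t$ columns, we now have
\begin{align}
\rk\mathsf A=w_\infty\rank_{\mathbb Q}\mathsf A+\sum_\mu w_\mu\log|\mathsf A\ZZ_\mu^t|.\label{eq:decomp}
\end{align}
Indeed, this holds for $1\times1$ matrices, and the general case follows from the Smith form.

It remains to check the constraints of (\ref{eq:lp}). First let $\Psi\in\cS$ lie in $\Lambda$, and take $U$ from Lemma \ref{lem:rho}(iv). Let $\xi$ be the column of all generators $[a]$, and let $\mathsf A_0$ be the matrix of the relations (\ref{eq:rel}). The solutions of $\mathsf A_0z=0$ over $\ZZ_\mu$ are exactly the vectors $\chi(\xi)$ with $\chi\in\Hom(\Gamma,\ZZ_\mu)$, and likewise over $\mathbb Q$. Choose integer rows $\mathsf b_1,\dots,\mathsf b_d$ such that the elements $\mathsf b_s\xi$ generate $\Psi$. Put $\mathsf A=I_d\otimes\mathsf A_0$ and $\mathsf b=(\mathsf b_1,\dots,\mathsf b_d)$. Over $\ZZ_\mu$, the image of $\ker\mathsf A$ under $\mathsf b$ is $\Psi^{(\mu)}$. Over $\mathbb Q$, it is nonzero exactly when $\Psi$ is infinite.

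Write $U=\sum_sn_s\mathsf b_s\xi$, where the integers $n_s$ are functions of $U$. The tuple $U^*=(n_1\pi\xi,\dots,n_d\pi\xi)$ satisfies $\mathsf AU^*=0$ and $\mathsf bU^*=U$. For any tuple $U'$ independent of $U$, we evaluate at $U'+U^*$ and use Lemma \ref{lem:rho}(iii):
\begin{align*}
\rk\begin{bmatrix}\mathsf A\\\mathsf b\end{bmatrix}\ge\rho(\mathsf AU',\mathsf bU'+U)\ge\rho(\mathsf AU')+\rho(U).
\end{align*}
Taking the supremum over $U'$ and applying (\ref{eq:decomp}) gives
\begin{align}
H(G|G+\Psi)\le w_\infty\,\mathbf 1\{\Psi\text{ infinite}\}+\sum_\mu w_\mu\log|\Psi^{(\mu)}|.\label{eq:feas}
\end{align}

Increase $w_\infty$ until $w_\infty+\sum_\mu w_\mu\log\mu=H(F)$. If $\Psi\in\cS$ does not lie in $\Lambda$, it contains the difference of two values of $G$ with different classes. Some homomorphism $\Gamma\to\ZZ$ maps this difference to $1$. Then $\Psi$ is infinite and $\Psi^{(\mu)}=\ZZ_\mu$ for every $\mu$. The right side of (\ref{eq:feas}) equals $H(F)$, so (\ref{eq:feas}) holds for this $\Psi$ as well.

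Finally, choose a prime $p$ with $\Psi^{(p)}=\ZZ_p$ for every infinite $\Psi\in\cS$. Any large prime will do. Add $w_\infty/\log p$ to $w_p$. The weights now satisfy all the constraints of (\ref{eq:lp}) at total cost $H(F)$. Truncating them and multiplying by $1+\eta$ makes them finitely supported while keeping them feasible. Hence $\Hg\le H(F)$.

By Section \ref{sec:conv1}, $f$ is additive, so $\Hg\ge H(G)=H(F)$. Together with (\ref{eq:ach}) and $\theta\ge0$, this proves Theorem \ref{thm:main}.

\section{The Price of Full Security}\label{sec:price}
The constant in (\ref{eq:gap}) does not depend on the number of servers. This yields the order of the loss for every non-additive function.

\begin{theorem}\label{thm:gap}
In the model of Section \ref{sec:model}, let $f$ be non-additive. There are constants $c_1,c_2>0$, depending only on $f$ and the input distribution, such that for all $1\le\ell<N$,
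\begin{align}
\frac{N-\ell}{N+c_2\ell}\le\Cf\le\frac{N-\ell}{N+c_1\ell}.
\end{align}
\end{theorem}

For matrix multiplication, $c_1$ may depend on the field, whereas \cite{CT,JJ} let the field grow. The next theorem gives an explicit constant in that limit.

\begin{theorem}\label{thm:matrix}
Let $F=AB$, where $A\in\FF_q^{m\times n}$ and $B\in\FF_q^{n\times p}$ are independent, uniform and separately encoded. Fix $N,\ell,m,n,p$. If $n=n_1+n_2$ with $n_1,n_2\ge1$, then
\begin{align}
\liminf_{q\to\infty}\theta\ge\frac{\min(m,n_1)\min(p,n_2)}{9mp}.\label{eq:mat}
\end{align}
Consequently, $\Cf\to(N-\ell)/N$ as $q\to\infty$ if and only if $n=1$.
\end{theorem}

For square matrices of any size $n\ge2$, the choice $n_1=\lfloor n/2\rfloor$ gives $\limsup_q\Cf\le(N-\ell)/(N+\ell/41)$. We have not optimized this constant.

\subsection{Proof of Theorem \ref{thm:gap}}
The upper bound on the capacity is (\ref{eq:gap}). For the lower bound, we show that $\theta\le2kH(X)/H(F)$.

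Suppose $\ell>N/(2k)$. Each encoder compresses its input and shares it as in Section \ref{sec:ach}, and the user downloads all the inputs. The rate approaches $\frac{N-\ell}{N}\cdot\frac{H(F)}{H(X)}$, so $\theta\le\frac N\ell\cdot\frac{H(X)}{H(F)}$, as required.

Suppose $\ell\le N/(2k)$. We use cross-subspace alignment \cite{KES,JJ}; see also \cite{FIKW}. Compress $\bm F$ into $N-k\ell$ symbols $y_r$ of a large field. Each symbol can be written as $y_r=L_r(v_1,\dots,v_k)$, where $L_r$ is multilinear and $v_j$ is the indicator vector of $\bm X_j$. Choose distinct field elements $z_1,\dots,z_N,\zeta_1,\dots,\zeta_{N-k\ell}$. For each $r$, encoder $j$ draws a uniform vector polynomial $v_{j,r}$ of degree at most $\ell$ with $v_{j,r}(\zeta_r)=v_j$. It sends $v_{j,r}(z_i)$ to server $i$, which satisfies (\ref{eq:sec}). The server returns
\begin{align}
\sum_r\frac{L_r(v_{1,r}(z_i),\dots,v_{k,r}(z_i))}{z_i-\zeta_r}=\sum_r\frac{y_r}{z_i-\zeta_r}+g(z_i),
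\end{align}
where $g$ is a polynomial of degree less than $k\ell$. Clearing denominators gives a polynomial of degree less than $N$, so the answers determine all the $y_r$. The rate approaches $(N-k\ell)/N$. Hence $\theta\le N(k-1)/(N-k\ell)\le2k$. This proves Theorem \ref{thm:gap}.

For Boolean functions with worst-case correctness, the gap is the same for all functions.

\begin{corollary}
There is an absolute constant $\theta_0>0$ with the following property. Let $f$ be a Boolean function that is not an exclusive-or of functions of single inputs. Then every perfectly secure scheme with independent keys that is correct on all inputs downloads at least $(N+\theta_0\ell)/(N-\ell)$ bits per instance.
\end{corollary}
\begin{proof}
Consider the $2\times2$ subtables of $f$ obtained by varying two inputs and fixing the rest. If all of them had even parity, the effect of changing one input would not depend on the others, and $f$ would be such an exclusive-or. So some subtable is the product of two bits, up to negations. Restrict the scheme to it, and let one encoder generate the shares of the fixed inputs. Apply Theorem \ref{thm:gap} to the product of two Bernoulli$(1/\sqrt2)$ bits, for which $H(F)=1$.
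\end{proof}

\subsection{Proof of Theorem \ref{thm:matrix}}
Let $\mathbb G\le\mathrm{GL}_n(\FF_q)$ be the group of block upper triangular matrices with diagonal blocks of sizes $n_1$ and $n_2$. Let $\mathbb V\cong\FF_q^{n_1\times n_2}$ be the normal subgroup in which both diagonal blocks are identities. The orbits of $\mathbb G$ acting on $\mathbb V$ by conjugation are given by the rank of the off-diagonal block, so there are at most $n$ of them. For $\bm g\in\mathbb G^S$, let $\Fix(\bm g)$ be the set of elements of $\mathbb V^S$ that commute with $\bm g$. Burnside's lemma gives
\begin{align}
\sum_{\bm g\in\mathbb G^S}|\Fix(\bm g)|\le(n|\mathbb G|)^S.\label{eq:burn}
\end{align}

Fix a scheme and sets $\cL_0,\cL_1$, and write $e_\sigma=e_{\cL_\sigma}$. Let $\bm A_0,\bm B_0$ be uniform inputs and let $\bm t_1,\bm t_2,\bm s$ be uniform on $\mathbb G^S$, all independent. We use the trees of Section \ref{sec:conv1}, rooted on side $0$. The tree of $A$ is a path with labels $\bm A_0\bm t_1,\ \bm A_0,\ \bm A_0\bm t_2$. The tree of $B$ has an edge from the root labeled $\bm s\bm B_0$, and a pendant edge labeled $\bm B_0$ at each end of that edge. Every label is uniform, so (\ref{eq:step}) applies.

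Let $Y$ be the answer at the end of the path and the far end of the edge $\bm s\bm B_0$. Realize each new state as a function of the preceding state, the label, and an independent seed. Let $W$ consist of $\bm A_0$, $\bm B_0$, the root states, and the seeds of the first two edges of the path. Put
\begin{align}
\bm a=\bm t_1,\qquad\bm c=\bm t_2\bm s,\qquad\bm\tau=\bm t_2^{-1}.
\end{align}
These three variables are uniform and independent of each other and of $W$. Also $\bm a\bm\tau\bm c=\bm t_1\bm s$.

We may cross the edge $\bm s\bm B_0$ in the first of three steps, or in the last. In the second case, the states before the last step are determined by $(W,\bm a)$. The two schedules give
\begin{align}
H_W(Y|\bm a\bm\tau\bm c,\bm\tau)\le2e_0+e_1,\qquad H_W(Y|\bm a,\bm c)\le e_0.\label{eq:two}
\end{align}
Following the copy method of \cite{ZY}, let $\bm\tau'$ be a conditionally independent copy of $\bm\tau$ given $(W,Y,\bm a,\bm c)$. The first bound in (\ref{eq:two}) holds for $\bm\tau'$ as well. The second implies
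\begin{align}
H_W(\bm\tau'|Y,\bm a,\bm c,\bm\tau)\ge S\log|\mathbb G|-e_0.\label{eq:copy}
\end{align}

Let $\Xi=(W,\bm\tau,\bm\tau',\bm a\mathbb V,\bm c\mathbb V)$. Given $\Xi$, each of $\bm a\bm\tau\bm c$ and $\bm a\bm\tau'\bm c$ has entropy at most $S\log|\mathbb V|$. By (\ref{eq:copy}), $H(\bm a,\bm c|\Xi)\ge2S\log|\mathbb V|-e_0$. Put $\bm g=\bm\tau'\bm\tau^{-1}$. The two products determine $\bm a\bm g\bm a^{-1}$, so together with $\Xi$ they leave at most $|\Fix(\bm g)|$ possibilities for $(\bm a,\bm c)$. Therefore
\begin{align}
I(\bm a\bm\tau\bm c\,;\bm a\bm\tau'\bm c|\Xi)\le e_0+\mathbb E\log|\Fix(\bm g)|\stackrel{(a)}{\le}e_0+S\log(n|\mathbb G|)-H(\bm g)\stackrel{(b)}{\le}2e_0+S\log n,
\end{align}
where $(a)$ follows from Jensen's inequality and (\ref{eq:burn}), and $(b)$ from (\ref{eq:copy}). Now (\ref{eq:basic}) and (\ref{eq:two}) give $H(Y|\Xi)\le6e_0+2e_1+S\log n$. By (\ref{eq:copy}), removing $\bm\tau'$ from the conditioning costs at most $e_0$. The rest of $\Xi$ is a function of $(W,\bm t_1,\bm t_2,\bm s\mathbb V)$, so
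\begin{align}
H_W(Y|\bm t_1,\bm t_2,\bm s\mathbb V)\le7e_0+2e_1+S\log n.\label{eq:final}
\end{align}

The last step of the second schedule is an execution of the scheme on the inputs $A=A_0t_2$ and $B=sB_0$. Let $J=(A,B_0,s\mathbb V)$. The conditioning in (\ref{eq:final}) determines $\bm J$ and the shares of $\cL_0$ in this execution, and it affects $Y$ only through them. Hence the left side of (\ref{eq:final}) equals $H(Z_{\cL_1}|\tX_{\cL_0},\bm J)$. Lemma \ref{lem:avg} gives
\begin{align}
H(F|J)\le9\,\theta H(F)+\frac N\ell\log n.
\end{align}

Let $A'$ consist of the first $n_1$ columns of $A$, and $B'$ of the last $n_2$ rows of $B$. Both are functions of $J$. Given $J$, the product $F$ is a constant plus $A'MB'$, with $M$ uniform on $\FF_q^{n_1\times n_2}$. Thus
\begin{align}
H(F|J)=\mathbb E[\rank A'\cdot\rank B']\log q=\big(\min(m,n_1)\min(p,n_2)-o(1)\big)\log q.
\end{align}
Since $H(F)\le mp\log q$, we obtain (\ref{eq:mat}). For $n=1$, Jia and Jafar \cite[Theorem 2]{JJ} give schemes with independent keys and zero error whose rate tends to $(N-\ell)/N$ as $q\to\infty$. This proves Theorem \ref{thm:matrix}.

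\section{Conclusions}\label{sec:conc}
For functions of independent, separately encoded finite inputs, with perfect security and vanishing error, we characterized when the fully secure capacity equals the one-sided value $(N-\ell)/N$. The function must be a sum in an abelian group, and its group coding rate must equal its entropy. For a non-additive function, the download exceeds the one-sided benchmark by a factor $1+\Theta(\ell/N)$, with constants depending on the function and the input distribution. For uniform matrices of a fixed shape, the loss persists over large fields whenever the inner dimension is at least two.

Three questions are not answered here: $(a)$ the exact value of $\theta$ when it is positive; $(b)$ whether $\theta$ is bounded below uniformly in $N$ and $\ell$ for an additive function with $\Hg>H(F)$, where we proved only $\theta>0$; and $(c)$ the characterization for dependent inputs.

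\end{document}
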